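# Sharp Doubly Exponential Convergence Times for Learning in Binary Cyclic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Czechowski and Piliouras showed that follow-the-regularized-leader (FoReL) learning has simple interior limit sets in binary games played on a directed cycle. We determine how long learning in these games takes to settle. We consider continuous-time FoReL with smooth, steep regularizers and a sufficiently large number $N$ of players, whose payoffs are uniformly bounded and nondegenerate. Almost every orbit converges to a pure equilibrium if the game has one, and to a best-response cycle otherwise. The time required is governed by one explicit number $\rho$, computed from the mixed equilibrium. When $\rho$ is small, every orbit from a suitable box of initial conditions, with sides of constant length, needs time $\exp(\Omega(1/\rho))$. Conversely, time $\exp(O(N^5/\rho))$ suffices with high probability whenever the initial scores are independent and bounded, with bounded densities. Since $\rho$ can be exponentially small, the time can be doubly exponential in $N$. In games without a pure equilibrium, this can persist under payoff perturbations of constant size.

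## 1 Introduction

Learning dynamics can be chaotic even in small games [15], so it is valuable to know which structures keep them simple. Czechowski and Piliouras [3] found one such structure in the interaction graph. Suppose that each player has two strategies and responds only to the previous player on a cycle. Then every FoReL orbit that stays away from the boundary has a limit set of Poincaré–Bendixson type, whatever the number of players and the payoffs. In their simulations, almost all orbits approach a pure equilibrium or a cycle on the boundary.

A limit set predicts play only after the orbit has come close to it. This leaves three questions:

- Which limit sets do typical orbits have?
- Does a simple interaction graph also make convergence fast?
- Which features of the payoffs determine the speed?

**Our approach and results.** We study binary cyclic games with many players and uniformly nondegenerate payoffs (Section 2). To each game we attach an explicit rate $\rho\in(0,1]$. For small $\rho$, Theorem 1 gives a box of initial conditions on which the convergence time $T$ satisfies $\log T\ge c/\rho$. Theorem 2 identifies the limit set of almost every orbit. It also shows that $\log T\le CN^5/\rho$ with high probability for independent, bounded initial scores with bounded densities. For the worst such distribution, and small $\rho$, we therefore have

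$$\log\log T=\log(1/\rho)+O(\log N).$$

This holds game by game, and the regularizers affect only the constants. For matching pennies on a ring, $1/\rho$ equals $2^{N/2}$ if there is a pure equilibrium and $2^{N/3}$ if there is none. Thus the qualitative picture of [3] admits a doubly exponential time guarantee, and in general no better one.

Both proofs follow the *fronts* between groups of players who favor different strategies. Fronts travel around the ring, and learning settles when as many as possible have annihilated in pairs. For the lower bound we keep the fronts apart for about $1/\rho$ moves, each of which multiplies the elapsed time by a constant. For the upper bound we show that surplus fronts force the flow to expand length, or area, faster than the scores can grow. Only a small set of initial conditions can do this for long.

**Related work.** The theorem of [3] rests on the theory of Mallet-Paret and Smith [11], whose count of sign changes we also use. Hirsch [5] proved almost-everywhere convergence for bounded orbits of irreducible cooperative systems. Attraction to best-response cycles was studied in [4, 10] for three-player games of Jordan's type [8], and their local stability in general games in [2]. These results do not bound the convergence time in terms of $N$.

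The closest lower bounds are those of Anagnostides, Panageas, Patris and Sandholm [1], who build on [14]. They prove an exponential bound for discrete-time FoReL in two-player potential games. They also prove a doubly exponential bound for fictitious play in binary potential games whose payoffs encode an exponentially long path. Our doubly exponential bound holds for FoReL itself, in games specified by $4N$ bounded numbers, and has a matching upper bound. Our games are not potential games, so neither result implies the other.

Slowly interacting fronts are known in rings of neurons, where Horikawa and Kitajima [7] described exponentially long transients. The extra exponential here reflects the logarithmic time change that links replicator averages to best-response dynamics [4, 6]. The upper bound uses two classical tools: the differential equations for minors of a linear flow [13, 16], and their expansion over non-colliding paths [9].

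## 2 Preliminaries

### 2.1 Binary cyclic games

Players $1,\dots,N$ sit on a directed cycle. Each has strategies $0$ and $1$, and $x_i$ is the probability that player $i$ plays $1$. The payoff of player $i$ depends only on $x_i$ and $x_{i-1}$. Fix $\kappa\in(0,1/2)$. The game is *$\kappa$-regular* if, for each player $i$, the payoff advantage of strategy $1$ is

$$c_i(x_{i-1}-p_i),\qquad \kappa\le p_i\le1-\kappa,\quad \kappa\le|c_i|\le1/\kappa .$$

Every game in which each player has different strict best replies to the predecessor's two strategies is $\kappa$-regular for some $\kappa$. The mixed equilibrium is $x_{i-1}=p_i$.

We unroll the cycle into *sites* $n\in\mathbb Z$, where site $n$ is a copy of player $n \bmod N$. We relabel the strategies site by site so that every $c_n$ is positive. Put $q_n=1-p_n$. There are two cases, which we index by $d$.

- **$d=1$.** The labels return after one lap, so $x_{n+N}=x_n$ and $p_{n+N}=p_n$. The game has two pure equilibria.
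- **$d=2$.** The labels are exchanged after one lap, so $x_{n+N}=1-x_n$ and $p_{n+N}=q_n$. The game has no pure equilibrium.

### 2.2 Follow-the-regularized-leader equations

As in [3], regularizers belong to $C^2(0,1)\cap C^0[0,1]$ and satisfy $h''>0$, $h'(0^+)=-\infty$ and $h'(1^-)=\infty$. Each player uses a regularizer from a fixed finite family. The FoReL equations are $\dot z_n=c_n(x_{n-1}-p_n)$ with $z_n=h_n'(x_n)$; see [3, 12]. The entropy gives the replicator dynamics.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and the family of regularizers. We always assume $N\ge N_0$, where $N_0$ is such a constant. Norms and distances are in $\ell^\infty$.

In terms of the *scores* $w_n=(z_n-h_n'(p_{n+1}))/c_n$, the equations become

$$\dot w_n=x_{n-1}-p_n,\qquad x_n=F_n(w_n),\qquad F_n(0)=p_{n+1}. \tag{1}$$

Here $F_n'=c_n/h_n''(x_n)$ is continuous, and lies between positive constants on any fixed bounded range of scores. Thus $\dot w_n$ has the sign of $w_{n-1}$, and $-p_n<\dot w_n<q_n$. Also $w_{n+N}=(-1)^{d-1}w_n$.

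The point $F_n(w)$ maximizes $(c_nw+h_n'(p_{n+1}))x-h_n(x)$. Comparing it with $x=1$ and $x=0$ gives a constant $C_0\ge1$ such that

$$1-F_n(w)\le C_0/w,\qquad F_n(-w)\le C_0/w\qquad(w>0). \tag{2}$$

Put $R_0=2C_0/\kappa$. Then

$$|w_{n-1}|\ge R_0\quad\Longrightarrow\quad|\dot w_n|\ge\kappa/2. \tag{3}$$

### 2.3 Limit sets and convergence times

For $d=1$, let $\mathcal B\subset[0,1]^N$ consist of the two pure equilibria. For $d=2$, let $\mathcal B$ consist of the profiles that equal $1$ at some $N-1$ consecutive sites. This is the best-response cycle, a closed path of $2N$ edges of the cube. The *convergence time* of an orbit is

$$T_\varepsilon=\inf\{T\ge0:\ \operatorname{dist}(x(t),\mathcal B)\le\varepsilon\text{ for all }t\ge T\}.$$

**Definition 1.** Put

$$V_n=\prod_{i=1}^n\frac{q_i}{p_i},\qquad \delta=|\log V_{2N}|,\qquad H=\frac{\max_{1\le n\le2N}V_n}{\min_{1\le n\le2N}V_n},\qquad \Pi=\prod_{i=1}^Np_iq_i .$$

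The *rate* of the game is

$$\rho=\min\Big\{1,\ \delta+\sqrt H\;\Pi^{1/(2d+2)}\Big\}.$$

We always have $\rho\ge\kappa^{N/2}$. If $d=2$, then $\delta=0$.

**Definition 2.** For $M\ge2$, a random initial condition is *$M$-smooth* if $w_1(0),\dots,w_N(0)$ are independent, lie in $[-M,M]$, and have densities at most $M$.

## 3 The lower bound for cyclic games

**Theorem 1.** *There is a constant $c>0$ with the following property. For every $\kappa$-regular binary cyclic game with $N\ge N_0$ and $\rho\le c$, there is a box in $[\kappa/4,1-\kappa/4]^N$, with sides at least $\kappa/4$, on which every initial condition satisfies*

$$T_\varepsilon\ge\exp(c/\rho)\qquad\text{for all }\varepsilon<1/3 .$$

We first show that an arc of players who favor the same strategy starts a long-lived wave. Put $\mu=1/(1-\kappa/2)$.

**Lemma 1.** *There are constants $\alpha\ge1$ and $C_1$ such that the following holds. Let $x(0)\in[\kappa/4,1-\kappa/4]^N$, with $x_n(0)\ge p_{n+1}+\kappa/2$ for $a<n\le b$. Let $L\ge1/\kappa$ be an integer such that*

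$$\frac{V_n}{V_a}\prod_{a<i\le b}\frac1{q_i}\ \ge\ C_1L\qquad(b\le n\le b+L). \tag{4}$$

*Then there is a nondecreasing integer function $n(t)$ on $[\alpha,\alpha\mu^L]$, with unit jumps and $n(\alpha)=b$, such that $x_{n(t)}(t)\ge5/6$.*

*Proof.* Take $\alpha$ large and let $S_n=\{t\ge\alpha: x_n(t)\ge1-t^{-1/3}\}$. Suppose that $t\ge\alpha$ and that $S_{n-1}\cap[0,t]$ has measure at least $p_nt+3t^{2/3}$. Since $\|w(0)\|\le C$, integrating (1) gives $w_n(t)\ge t^{2/3}$. Hence $t\in S_n$ by (2). Treating $t\le v$ and $t\ge v$ separately, we obtain

$$[u,v]\subset S_{n-1}\quad\Longrightarrow\quad\Big[\frac{u}{q_n-3u^{-1/3}},\ \frac{v-u}{p_n+3v^{-1/3}}\Big]\subset S_n. \tag{5}$$

*Starting the wave.* It takes at least a constant time $\theta$ for $x_n$ to fall from $p_{n+1}+\kappa/2$ to $p_{n+1}+\kappa/4$. While $x_n$ is above the latter value, $\dot w_{n+1}\ge\kappa/4$. By induction, the $j$th site of the arc stays above that value until time $j\theta$. So for any constant $B$ there is a constant $k$ such that

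$$[\alpha,B\alpha]\subset S_n\qquad(a+k\le n\le b).$$

At $n=b$, condition (4) reads $\prod_{a<i\le b}1/p_i\ge C_1L$. Hence $b\ge a+k$ when $C_1$ is large.

*Growth inside the arc.* Put $\beta_{a+k}=B\alpha$ and

$$\beta_n=\frac{\beta_{n-1}-\alpha}{p_n+3\beta_{n-1}^{-1/3}}\qquad(a+k<n\le b).$$

For large $B$, the interval that (5) produces from $[\alpha,\beta_{n-1}]$ meets $[\alpha,B\alpha]$. Thus $[\alpha,\beta_n]\subset S_n$. For large $\alpha$ and $B$ we also have $\beta_n\ge\mu\beta_{n-1}$, so the relative errors $\alpha/\beta_n$ and $\beta_n^{-1/3}$ have bounded sums. Therefore $\beta_b\ge c\prod_{a<i\le b}1/p_i$.

*Travel beyond the arc.* Starting from $[\alpha_b,\beta_b]=[\alpha,\beta_b]$, use (5) to define $[\alpha_n,\beta_n]\subset S_n$ for $n>b$. Then $\mu\le\alpha_n/\alpha_{n-1}\le2/\kappa$. Let $r_n=\beta_n/\alpha_n$. As long as the preceding ratios exceed $1$, the errors in (5) are again summable, and

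$$r_n\ \ge\ \frac12\,r_b\,\frac{V_n}{V_b}\prod_{b\le i<n}\Big(1-\frac1{r_i}\Big).$$

For large $C_1$, condition (4) gives $r_bV_n/V_b\ge16L$. Induction now gives $r_n\ge4L$ for $b\le n\le b+L$, because the product stays at least $3/4$. Consecutive intervals therefore overlap, and $n(t)=\max\{n:\alpha_n\le t\}$ has the required properties. ∎

The same lemma holds for strategy $0$, with $p$ and $q$ exchanged and $V$ replaced by $1/V$.

*Proof of Theorem 1.* Let $U_n$ be the constant multiple of $V_n$ whose maximum and minimum on $1\le n\le2N$ have product $1$. Since $\delta\le\rho$,

$$U_n^{\pm1}\le C\sqrt H\qquad(0\le n\le N+1/\rho). \tag{6}$$

If $d=2$, then $U_nU_{n+N}$ is independent of $n$, and hence equals $1$.

We cut $(0,N]$ at $0=b_0\le b_1\le\dots\le b_{d+1}=N$ into $d+1$ arcs, labeled alternately $1,0,\dots$. Define the *reserve* of an arc $(a,b]$ to be

$$U_a^{-1}\prod_{a<i\le b}\frac1{q_i}\quad\text{for label }1,\qquad\qquad U_a\prod_{a<i\le b}\frac1{p_i}\quad\text{for label }0 .$$

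The product of the reserves does not depend on the cuts. For $d=1$ it equals $\Pi^{-1/2}V_N^{1/2}$, and for $d=2$ it equals $\Pi^{-1/2}(U_0U_N)^{-1/2}$. In both cases it is at least $cA^{d+1}$, where $A=\sqrt H/\rho$.

By (6), an empty arc has reserve at most $C\rho A$. Choose $b_1,\dots,b_d$ in turn, extending each arc until its reserve reaches $A$ or its end reaches $N$. Each of these $d$ reserves is at most $A/\kappa$, so the last reserve is at least $cA$. For small $\rho$ the last arc is therefore nonempty. It follows that the first $d$ arcs did reach reserve $A$.

Let the box consist of the profiles in $[\kappa/4,1-\kappa/4]^N$ such that $x_n\ge p_{n+1}+\kappa/2$ on arcs labeled $1$, and $x_n\le p_{n+1}-\kappa/2$ on arcs labeled $0$. The left side of (4), or of its version for strategy $0$, is the reserve times $U_n^{\pm1}$. By (6) it is at least $c/\rho$. So Lemma 1 applies to every arc, with $L=\lfloor c'/\rho\rfloor$ for a small constant $c'$.

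We obtain functions $n_1(t),\dots,n_{d+1}(t)$, and we put $n_{d+2}(t)=n_1(t)+N$. At these sites $x(t)$ is alternately at least $5/6$ and at most $1/6$. Consecutive functions can therefore never coincide. Since they move by unit jumps, they keep their initial order

$$n_1(t)<\dots<n_{d+1}(t)<n_1(t)+N.$$

No point of $\mathcal B$ is alternately above and below $1/2$ at such a sequence of sites. Hence $\operatorname{dist}(x(t),\mathcal B)\ge1/3$ throughout $[\alpha,\alpha\mu^L]$. ∎

## 4 From Fronts to Expansion: The Matching Upper Bound

The next theorem shows that $\mathcal B$ is the correct target and that $\rho$ is the correct rate.

**Theorem 2.** *Consider a $\kappa$-regular binary cyclic game with $N\ge N_0$. For Lebesgue-almost every initial condition, the limit set of $x(t)$ is a pure equilibrium if $d=1$, and the whole cycle $\mathcal B$ if $d=2$. Moreover, for every $M$-smooth initial condition and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

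$$T_\varepsilon\le\exp\Big(\frac{CN^2\,(N^3+\log(M/\varepsilon))}{\rho}\Big).$$

We exclude the stationary orbit $w=0$ and fix

$$K=7/\kappa,\qquad R=e^{N^2},\qquad \eta=C_0/R,\qquad \ell=K^NR,\qquad G=Me^{N^3}.$$

### 4.1 Fronts and minors

Let $Z(t)$ be the number of $n\in\{1,\dots,N\}$ with $w_{n-1}(t)w_n(t)<0$. At times when a score vanishes, we take the limit from the right. The parity of $Z$ is that of $d-1$, so either $Z=d-1$ or $Z\ge d+1$. The following fact goes back to [11].

**Lemma 2.** *The zeros of each score are isolated, and $Z$ is nonincreasing. Unless $Z$ drops at that moment, a vanishing score $w_n$ has neighbors of opposite strict signs, and a sign change moves from $(n-1,n)$ to $(n,n+1)$.*

*Proof.* Suppose that $w_{j+1},\dots,w_{j+r}$ is a maximal run of zeros at time $t_0$. Successive integration of (1) gives

$$w_{j+i}(t)\sim A_i\,w_j(t_0)(t-t_0)^i,\qquad A_i>0.$$

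So the signs at $j,\dots,j+r$ alternate just before $t_0$ and agree just after. The count drops unless $r=1$ and $w_j(t_0)w_{j+2}(t_0)<0$. ∎

Put $a_n(t)=F_n'(w_n(t))$. For a set $I$ of $d$ players, let $J_I(t)$ be the sum of all $d\times d$ minors of $\partial w(t)/\partial w(0)$ with row set $I$. Rows and columns are taken in increasing order. Write $j(t)=\min_IJ_I(t)$.

**Lemma 3.** *We have $J_I(0)=1$ and, with indices modulo $N$,*

$$\dot J_I=\sum_{i\in I,\ i-1\notin I}a_{i-1}\,J_{(I\setminus\{i\})\cup\{i-1\}}. \tag{7}$$

*In particular, each $J_I$ is nondecreasing. For an $M$-smooth initial condition, every $t>0$ and every measurable $\psi\ge0$,*

$$\mathbb E\big[J_I(t)\,\psi(w_I(t))\big]\le(NM)^d\int_{\mathbb R^d}\psi. \tag{8}$$

*Proof.* The linearized system is $\dot v_n=a_{n-1}v_{n-1}$ with $v_0=(-1)^{d-1}v_N$. Differentiating a minor gives (7) for each fixed column set. For $d=2$, the sign in $v_0$ cancels against the reordering of the rows.

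Equation (7) describes $d$ particles that jump forward on the ring without colliding. Any configuration can reach any other in at most $4N$ jumps. Hence all $d\times d$ minors are positive for $t>0$.

The difference of two orbits solves a linear system of the same form, with positive continuous coefficients. The minors of that system are positive too. So if only $d$ initial scores $w_{I'}(0)$ vary, the map $w_{I'}(0)\mapsto w_I(t)$ is injective. Condition on the other scores, change variables, and sum over $I'$ to obtain (8). ∎

### 4.2 Growth of the minors

The next two lemmas apply to any orbit with $\|w(0)\|\le G$ and any positive solution of (7) along it. Call the orbit *locked* once all sites have score at least $R_0$, or all have score at most $-R_0$. A locked orbit stays locked. Locking is impossible when $d=2$.

**Lemma 4.** *Let $s\ge G$.*

(a) *If the orbit is not locked at time $K^Ns$, then $j(K^Ns)\ge(1+c)j(s)$.*

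(b) *If it is not locked at time $K^{4N^2}s$, then $j(K^{4N^2}s)\ge e^{-CN}\max_IJ_I(s)$.*

(c) *If $y\ge R_0$ and $|w_n|\le y$ on $[t,t+K^Ny]$, then $\|w(t)\|\le K^Ny$.*

*Proof.* We have $\|w(s)\|\le2s$. If $w_n\ge R_0$ on $[s,K^Ns]$, then (3) gives $w_{n+1}\ge R_0$ on $[Ks,K^Ns]$. Repeating this shows that the orbit is locked at time $K^Ns$. The same holds if $w_n\le-R_0$ throughout.

Otherwise every score visits $[-R_0,R_0]$, so every $a_n$ has integral at least $c$ over $[s,K^Ns]$. Now (7) gives (a). Using one such period for each of at most $4N$ jumps gives (b).

For (c), suppose that $|w_{n-1}(u)|>Ky$. By (3), $w_n$ moves by more than $2y$ during $[u,u+5y/\kappa]$. Thus $|w_n|\le y$ on an interval implies $|w_{n-1}|\le Ky$ on that interval shortened by $Ky$ at its right end. Apply this $N-1$ times. ∎

The main estimate says that surplus fronts make the minors grow faster than $t^d$.

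**Lemma 5.** *Let $G^2\le s<s'$. Suppose that $\|w\|\ge G$ on $[s,s']$ and that $Z$ has a constant value $\nu\ge d+1$ on $(s,s')$. Then*

$$\max_IJ_I(s')\ \ge\ e^{-CN}(s'/s)^{d+\gamma}\,j(s),\qquad\text{where }\gamma=c\rho/N^2.$$

*Proof.* Since the $J_I$ are nondecreasing, we may assume that $\log(s'/s)$ exceeds a large multiple of $N$.

*Step 1: the fronts keep moving.* By Lemma 2, the sign changes on $\mathbb Z$ form fronts that advance one site at a time. Number them so that front $k+1$ follows front $k$. Let $\tau_{n,k}$ be the time at which front $k$ crosses site $n$. Whenever these times are defined,

$$\tau_{n-1,k}<\tau_{n,k}<\tau_{n-1,k+1},\qquad \tau_{n,k+\nu}=\tau_{n+N,k}.$$

Between $\tau_{n,k}$ and $\tau_{n,k+1}$, the function $|w_n|$ rises and then falls. Its peak $y_{n,k}$ occurs at $\tau_{n-1,k+1}$.

Suppose that a front lies between $n-1$ and $n$ at time $t$. While it stays there, $|w_{n-1}|$ is unimodal. By Lemma 4(c), it is therefore below $R_0$ for a total time at most $2K^NR_0\le t$. Since $|w_n(t)|\le2t$, inequality (3) gives:

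$$\text{every front advances during }[t,Kt],\text{ if this interval lies in }[s,s']. \tag{9}$$

Call a crossing *inner* if it occurs in $[K^{3N}s,K^{-3N}s']$. Neighboring fronts are at most $N$ sites apart. So if $(n,k)$ is inner, then fronts $k-1$, $k$ and $k+1$ cross all of the sites $n-1,\dots,n+N$ during $[s,s']$.

*Step 2: crossings are well separated.* For an inner crossing, we claim that both $y_{n,k}$ and $y_{n,k-1}$ exceed $4\ell$. If $y_{n,k}\le4\ell$, then Lemma 4(c) gives

$$\tau_{n,k+1}-\tau_{n,k}\le4\ell K^N.$$

This duration bounds both $y_{n+1,k}$ and $\tau_{n+1,k}-\tau_{n,k}$. Repeat the argument $N$ times. All the resulting bounds are $e^{O(N^2)}<G$, so Lemma 4(c) remains applicable. Every player then has a zero within time $e^{O(N^2)}$ of $\tau_{n,k}$, which contradicts $\|w(\tau_{n,k})\|\ge G$. The argument for $y_{n,k-1}$ is identical.

Let the *window* $W_{n,k}$ be the maximal interval around $\tau_{n,k}$ on which $|w_n|\le R$. Its length is at most $\ell$ by Lemma 4(c). Scores are $1$-Lipschitz, so the windows of inner crossings occur in the order

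$$W_{n-1,k}<W_{n,k}<W_{n-1,k+1}, \tag{10}$$

with gaps longer than $2\ell$.

Call a front *rising* if it makes scores positive, and *falling* otherwise. Put $\pi_{n,k}=q_n$ for a rising front and $\pi_{n,k}=p_n$ for a falling one. Across $W_{n,k}$, the probability $x_n$ changes by at least $1-2\eta$, while $|\dot w_n|\le\pi_{n,k}$. Hence

$$\int_{W_{n,k}}a_n\,dt\ \ge\ \frac{1-2\eta}{\pi_{n,k}}\ \ge1. \tag{11}$$

*Step 3: a recurrence for the crossings.* Let $u_{n,k}$ be the integral over $[0,\tau_{n,k}]$ of $x_n$ if front $k$ is falling, and of $1-x_n$ if it is rising. Then $u_{n,k}+u_{n,k-1}\le\tau_{n,k}$.

Consider an inner crossing of a falling front. On $[\tau_{n-1,k},\tau_{n,k}]$ we have $x_{n-1}\le\eta$, except for a time at most $\ell$. Since $w_n(\tau_{n,k})=0$, integrating (1) gives

$$p_n\tau_{n,k}\le u_{n-1,k}+G+\ell+\eta\tau_{n,k}\le u_{n-1,k}+3\eta\tau_{n,k}.$$

Rising fronts are symmetric. With $\zeta=C\eta$, we conclude that

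$$u_{n,k}+u_{n,k-1}\ \le\ \tau_{n,k}\ \le\ e^{\zeta}u_{n-1,k}/\pi_{n,k}. \tag{12}$$

Applying this at $n$ and $n+1$ shows that $c\tau_{n,k}\le u_{n,k}\le\tau_{n,k}$. Define

$$g_{n,k}=\frac{u_{n,k-1}}{u_{n,k}},\qquad \lambda_{n,k}=\log\frac{e^\zeta u_{n-1,k}}{\pi_{n,k}u_{n,k}}.$$

Then (12) gives $\lambda_{n,k}\ge\log(1+g_{n,k})>0$.

*Step 4: some front has a large sum of the $\lambda_{n,k}$.* The products of the $p_n$ and of the $q_n$ over $2N$ consecutive sites multiply to $\Pi^2$. Choose the type of front $0$ so that the product of its $\pi_{n,0}$ over $2N$ consecutive sites is at least $\Pi$.

Fronts $0,\dots,2\nu$ span $2N$ sites. By (9), we can shift the site numbers by a multiple of $2N$, and choose a multiple $L$ of $2N$, so that both of the following hold:

- these fronts cross all of the sites $0,\dots,L+2N$ during $[K^{4N}s,K^{-4N}s']$;
- each of them satisfies $\tau_{0,k}\le e^{CN}s$ and $\tau_{L,k}\ge e^{-CN}s'$.

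Also by (9), $L\ge c\log(s'/s)-CN$.

Split $1,\dots,L$ into blocks of $2N$ consecutive sites. We claim that in every block

$$\sum_{n}\sum_{k=0}^{2\nu}\lambda_{n,k}\ \ge\ c\min\big\{1,\sqrt H\,\Pi^{1/(2d+2)}\big\}. \tag{13}$$

We may assume that the sum is at most $1$. Since $2N\zeta\le1$, each quantity $u_{n,k}\prod_{i=1}^n\pi_{i,k}$ then varies over the block by a factor at most $e^2$. For a rising front $k\ge1$, it follows that $g_{n,k}/V_n$ varies by a factor at most $e^4$.

Let $n^-$ and $n^+$ minimize and maximize $V_n$ on the block. Each of the $\nu$ rising fronts among $1,\dots,2\nu$ satisfies

$$g_{n^+,k}\ge e^{-4}H\,g_{n^-,k}.$$

By periodicity and (12),

$$\prod_{k=1}^{2\nu}g_{n^-,k}=\frac{u_{n^-,0}}{u_{n^-,2\nu}}=\frac{u_{n^-,0}}{u_{n^-+2N,0}}\ \ge\ e^{-1}\Pi .$$

Evaluate the rising fronts at $n^+$ and the falling fronts at $n^-$. The resulting $2\nu$ numbers have product at least $e^{-4\nu-1}H^\nu\Pi$. One of them is therefore at least $e^{-3}\sqrt H\,\Pi^{1/(2\nu)}$. Since $\nu\ge d+1$ and $\Pi<1$, this proves (13).

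Put $\Lambda_k=\sum_{n=1}^L\lambda_{n,k}\ge0$. Telescoping gives

$$\Lambda_k=\zeta L-\log(s'/s)-\sum_{n=1}^L\log\pi_{n,k}+O(N). \tag{14}$$

In particular, $|\Lambda_0-\Lambda_1|\ge\delta L/(2N)-CN$. Combine this with (13), summed over the $L/(2N)$ blocks, and with $\nu\le N$. We obtain

$$\max_{0\le k\le2\nu}\Lambda_k\ \ge\ c\rho L/N^2-CN. \tag{15}$$

*Step 5: particles follow the fronts.* Iterating the integral form of (7) expands its solution as a sum over non-colliding particle histories. A jump from $n$ to $n+1$ at time $t$ has weight $a_n(t)\,dt$. All terms are nonnegative.

Select a front that attains the maximum in (15). If $d=2$, also select a neighbor of it among $0,\dots,2\nu$. The two are distinct on the ring because $\nu\ge3$. Choose a time interval in the inner range that contains their windows for $1\le n\le L$, and whose endpoints lie in none of their windows. The gaps in (10) make this possible.

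Place a particle at the site just ahead of each selected front. Keep only the histories in which the particle of front $k$ jumps from $n$ to $n+1$ during $W_{n,k}$. By (10), it leaves each site before a particle following any later front can arrive. So none of these histories has a collision, and their total weight is the product of the integrals in (11).

By (14), front $k$ contributes a factor at least

$$e^{-CN}(s'/s)\exp(\Lambda_k-C\eta L).$$

Finally, $\eta=C_0e^{-N^2}$ is negligible compared with $\rho/N^2$. The lemma follows from (15), the lower bound on $L$, and the monotonicity of the $J_I$. ∎

### 4.3 Reaching the limit set

**Lemma 6.** *Let $Y$ exceed a large constant. Suppose that $Z(T)=d-1$ and that fewer than $d$ players have $|w_i(T)|\le Y$. Then $\operatorname{dist}(x(t),\mathcal B)\le C/Y$ for all $t\ge T+Y$, and the limit set is as stated in Theorem 2.*

*Proof.* For $d=1$ the orbit is locked, and the claim follows from (2) and (3).

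Let $d=2$. During $[T,T+Y/2]$, the exceptional score, if there is one, moves monotonically by at least $\kappa Y/4$. The other scores stay above $Y/2$ in absolute value. So at one endpoint $\tau_0$ of this interval, all scores have absolute value at least $Y'=\kappa Y/8$.

From then on there is exactly one front on the ring. Number the sites so that it next crosses site $1$. Let $\tau_1,\tau_2,\dots$ be its crossing times, and put

$$y_n=|w_n(\tau_{n-1})|\le\tau_n-\tau_{n-1}.$$

Every score except the one ahead of the front moves away from zero. Thus $y_1,\dots,y_N\ge Y'$ and $|w_0(\tau_1)|\ge R_0$.

Suppose inductively that $|w_{n-1}(\tau_n)|\ge R_0$. Then $|w_n|$ grows at speed at least $\kappa/2$ on $[\tau_n,\tau_{n+N-2}]$. Hence $\tau_{n+1}$ is finite, and

$$|w_n(\tau_{n+1})|\ge\tfrac\kappa2\,y_{n+1},\qquad y_{n+N}\ge\tfrac\kappa2\,(y_{n+1}+\dots+y_{n+N-2}).$$

For $N\ge2+4/\kappa$ the induction continues, with $y_n\ge Y'$ and $y_n\to\infty$.

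During $[\tau_n,\tau_{n+1}]$, at least one of $|w_n|$ and $|w_{n+1}|$ is at least $\kappa y_{n+1}/4$. Both are at time $\tau_n+y_{n+1}/2$. So at every time some $N-1$ consecutive sites have scores of one sign and of absolute value at least $cY$. The smallest of these absolute values tends to infinity. By (2), the distance to $\mathcal B$ is at most $C/Y$ and tends to zero. The orbit follows every edge of $\mathcal B$ in turn, so its limit set is $\mathcal B$. ∎

*Proof of Theorem 2.* Take the constant in $\gamma$ small. Lemma 4(a) then gives

$$j(t)\ge(1+t)^\gamma/G\qquad\text{if the orbit is not locked at time }t. \tag{16}$$

Fix $T\ge G$ and suppose that $Z(T)\ge d+1$. Let $t_1$ be the last time in $[0,T]$ at which $\|w\|\le G$, and put $t_2=T-t_1$.

Move the time origin to $t_1$. The drops of $Z$ cut $[G^2,t_2]$ into at most $N$ intervals. On each such interval $[s,s']$, apply Lemma 5 to $[s,K^{-4N^2}s']$ and then Lemma 4(b). This gives

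$$j(s')\ge e^{-CN^2}(s'/s)^{d+\gamma}j(s).$$

If $s'/s\le K^{4N^2}$, the same bound follows from monotonicity. Multiplying these bounds and restoring the original time, we get

$$j(T)\ge G^{-C}(1+t_2)^{d+\gamma}j(t_1).$$

This also holds trivially if $t_2\le G^2$. Now use (16) at $t_1$, together with $\|w(T)\|\le G+t_2$ and $(1+t_1)(1+t_2)\ge T$. We obtain

$$Z(T)\ge d+1\quad\Longrightarrow\quad j(T)\ge G^{-C}\,T^\gamma\,(1+\|w(T)\|)^d. \tag{17}$$

Apply (8) with $\psi(v)=(1+\|v\|)^{-d}$ for $\|v\|\le2T$, and $\psi=0$ elsewhere. The integral of $\psi$ is $O(\log T)$. By (17) and Markov's inequality,

$$\Pr[Z(T)\ge d+1]\le G^CT^{-\gamma}\log T.$$

Next apply (8) to the indicator of $[-Y,Y]^d$, use (16), and sum over $I$. This gives

$$\Pr\big[\text{not locked at }T,\text{ and }|w_i(T)|\le Y\text{ for some }d\text{ players}\big]\le G^CY^dT^{-\gamma}.$$

Choose $Y=C/\varepsilon$ and $\log T=C'\log(G/\varepsilon)/\gamma$, with $C'$ large. Since $1/\gamma\le G$, the two probabilities sum to at most $\varepsilon$.

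Outside these two events, either Lemma 6 applies or the orbit is locked. In the latter case all scores move away from zero at speed at least $\kappa/2$. In both cases $T_\varepsilon\le2T$, and the limit set is as claimed. This proves the time bound.

For the almost-everywhere statement, take $w(0)$ uniform on $[-M,M]^N$, let $\varepsilon\to0$, and then let $M\to\infty$. ∎

**Remark 1.** In score coordinates, the uniform distribution on the box of Theorem 1 is $M$-smooth for a constant $M$. Applying Theorem 2 with $\varepsilon=e^{-N}$ shows that this distribution satisfies

$$c/\rho\le\log T_{1/4}\le CN^5/\rho$$

with probability at least $1-e^{-N}$.

## 5 Examples

In this section, $T$ denotes the supremum of the median of $T_{1/4}$ over all $M$-smooth initial conditions, for a fixed large $M$.

### 5.1 Matched-mismatched pennies game

Let each of $N$ players win $1$ by matching the predecessor, or by mismatching, according to type, and lose $1$ otherwise. This extends the four-player example of [3]. Here $p_n=1/2$, $\delta=0$ and $H=1$. Therefore

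$$\log_2\log T=\begin{cases}N/2+O(\log N)&\text{if the number of mismatchers is even,}\\ N/3+O(\log N)&\text{if it is odd.}\end{cases}$$

### 5.2 Asymmetric N-penny game

In the game of [3, 10], every player has the payoff matrix $\begin{pmatrix}0&1\\a&0\end{pmatrix}$ for a fixed $a>0$. After relabeling, $p_n$ alternates between $1/(1+a)$ and $a/(1+a)$. Thus $\delta=0$ and $H=\max(a,1/a)$, and

$$\log\log T=\frac{N}{2d+2}\log\frac{(1+a)^2}{a}+O(\log N),$$

where $d=1$ for even $N$ and $d=2$ for odd $N$. For large odd $N$, Theorem 2 proves the almost-everywhere attraction to the boundary cycle that was observed numerically in [3].

Every $\kappa$-regular game has $1/\rho\le(\kappa(1-\kappa))^{-N/4}$. For even $N$ and $1+a=1/\kappa$, this game attains that bound up to a constant factor. So, up to the $O(\log N)$ error above, it is the slowest game in its class.

### 5.3 Perturbed and random games

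Without a pure equilibrium, slow convergence is robust. If $d=2$ and all $p_i$ lie in $[0.45,0.55]$, then $H\le(11/9)^N$ and $\Pi\le4^{-N}$. Hence $T\ge\exp(1.1^N)$ for every such $\kappa$-regular game with large $N$. With a pure equilibrium, doubly exponential time requires the imbalance $\delta$ to be exponentially small.

Random games show both behaviors. Choose the $c_i$ as independent fair signs. Independently, draw the $p_i$ i.i.d. from a fixed nonconstant law on $[\kappa,1-\kappa]$ that is symmetric about $1/2$. Then $\log V_n$, for $0\le n\le N$, is a symmetric random walk with bounded steps. Each value of $d$ occurs with probability $1/2$.

- If $d=1$, then $\delta\ge1$ with probability tending to one. In that case $T\le\exp(CN^5)$.
- If $d=2$, then $\log H=o(N)$ in probability. Hence $N^{-1}\log\log T$ converges in probability to $\frac16\,\mathbb E\log\frac1{p_1(1-p_1)}$.

## 6 Conclusions

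In large regular binary cyclic games, the signs of the interactions determine the typical limit sets of FoReL. The mixed equilibrium determines the worst-case time needed to reach them, up to a polynomial factor in its logarithm. No fixed choice of smooth, steep regularizers avoids the doubly exponential delay.

We have not optimized the factor $N^5$. Our lower bound also chooses the box of initial conditions according to the game, and we do not determine the rate when the start is uniform on the whole cube. Another open direction is to bound the additional delay of players outside the root cycle in games of indegree one.
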